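# The Smallest Ellipsoid Enclosing a Sign-Perturbed Sums Confidence Region: Exact Radius and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds distribution-free confidence regions for linear regression with coverage exactly $1-q/m$. These regions are usually reported through an ellipsoidal outer approximation (EOA). We ask how far the EOA is from the smallest ellipsoid of the same center and shape that encloses the region. We answer this exactly for random regressors whose dimension $d$ is proportional to the sample size $n$. If $d/(n-d)\to\rho$, the smallest enclosing ellipsoid is asymptotically the classical confidence ellipsoid dilated by $1/(1-\sqrt{\rho/q})$. The largest enclosed one has factor $1/(1+\sqrt{\rho/(m-q)})$. The EOA always behaves as if $q$ were $1$. In particular, it needs $2d$ observations to be bounded, whereas the threshold for the region itself is $(1+1/q)d$. We introduce a pooled EOA that keeps the finite sample coverage guarantee and asymptotically attains the smallest radius. Finally, we show that for arbitrary regressors the smallest radius is NP-hard to compute, even though the signs are random.

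## I. Introduction

The classical confidence ellipsoid around the least squares estimate (LSE) is only approximately valid unless the noise distribution is restricted. The SPS method of Csáji, Campi and Weyer [1] needs only independent and symmetric noise. It compares a reference sum with $m-1$ randomly sign-perturbed sums, and accepts a parameter if at least $q$ of them are larger. The resulting region is typically nonconvex, so [1] also proposed an outer ellipsoid that can be computed by semidefinite programming. Interval analysis offers an alternative in low dimensions [2].

For fixed $d$, Weyer, Campi and Csáji [3] showed that the region lies in a marginally inflated classical ellipsoid as $n,m\to\infty$. Carè [4] gave an excitation condition for boundedness. Szentpéteri and Csáji proved finite sample size bounds of order $1/\sqrt n$ for the region [5] and for the EOA [6], and observed that the two bounds are close. These bounds require $n$ of order at least $d^2\log d$, which was recently lowered to $d\log d$ for the EOA [7].

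Close upper bounds do not show that the two sets are close. The EOA treats each comparison separately, while a point of the SPS region must pass $q$ comparisons *simultaneously*. The analyses [5]–[7] also study one comparison at a time and then apply a union bound, so they cannot detect this difference.

This paper determines what the outer approximation loses. Its contributions are the following.

1. We find the exact limits of the inner and outer radii of the SPS region, for every $m$ and $q$ and every limiting ratio $d/n\in(0,1)$. This gives the sharp boundedness threshold $n=(1+1/q)d$ and a two-sided, high-dimensional counterpart of the shape theorem of [3].
2. We introduce pooled outer ellipsoids. They are valid for every sample size and never larger than the EOA. At their top level they asymptotically attain the smallest enclosing radius.
3. Under standard complexity hypotheses, we show that no polynomial-time method can close the gap for all regressors.

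*Notations:* We write $[n]\doteq\{1,\dots,n\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the spectrum by $\operatorname{sp}$. Limits of random variables are in probability. The abbreviation "w.h.p." means with probability tending to one.

## II. Problem Setting

### A. Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n],$$
where $\theta^*\in\mathbb R^d$. In vector form, $y=\Phi\theta^*+w$. Let $\bar R\doteq\Phi^{\mathrm T}\Phi/n$. We denote the LSE by $\hat\theta$, the orthogonal projection onto the range of $\Phi$ by $H$, and the residual vector by $e\doteq(I-H)y=(I-H)w$. All these objects may depend on $n$.

### B. Assumptions

**A1.** *The $W_t$ are independent and symmetric about zero, $w\neq0$ w.h.p., and $\max_t|W_t|/\|w\|\to0$.*

Thus no single noise term dominates. The assumption allows nonstationary noise, and it holds for any symmetric i.i.d. sequence with finite positive variance.

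**A2.** *We have $\Phi=X\Sigma^{1/2}$, where $\Sigma\succ0$ is arbitrary and $X$ is independent of $w$. The entries of $X$ are i.i.d. from a fixed law with mean zero, variance one and finite moments of all orders.*

Examples are Gaussian regressors with any nonsingular covariance, and random binary regressors.

**A3.** *We have $d/n\to c\in(0,1)$. We write $\rho\doteq c/(1-c)=\lim d/(n-d)$.*

Under A2 and A3, $\bar R$ is nonsingular w.h.p. We use A1–A3 only to evaluate radii. The coverage guarantee needs much less.

## III. The Sign-Perturbed Sums Method

### A. The SPS region

Fix integers $m>q>0$ and let $p=1-q/m$. Let $D_1,\dots,D_{m-1}$ be diagonal matrices of i.i.d. uniform signs, independent of the data, and let $D_0=I$. Define
$$S_i(\theta)\doteq\tfrac1n\bar R^{-1/2}\Phi^{\mathrm T}D_i(y-\Phi\theta).$$
The region $\mathcal C$ consists of those $\theta$ for which $\|S_i(\theta)\|$ exceeds $\|S_0(\theta)\|$ for at least $q$ indices $i\in[m-1]$. Ties are broken by a random permutation. If the noises are independent and symmetric, the regressors are exogenous, and $\bar R$ is nonsingular, then $\mathbb P(\theta^*\in\mathcal C)=p$ [1].

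Since $\|S_0(\theta)\|^2=(\theta-\hat\theta)^{\mathrm T}\bar R(\theta-\hat\theta)$, the sets
$$\mathcal E(r)\doteq\{\theta:\|S_0(\theta)\|^2\le r\},\qquad r\in[0,\infty],$$
are concentric ellipsoids. Following [6], we call $r$ the radius, so lengths scale with $\sqrt r$. The quantities we study are
$$r_{\rm out}\doteq\inf\{r:\mathcal C\subseteq\mathcal E(r)\},\qquad r_{\rm in}\doteq\sup\{r:\mathcal E(r)\subseteq\mathcal C\}.$$
The classical ellipsoid has radius
$$\tilde r\doteq\frac{\mu\|e\|^2}{n(n-d)},$$
where $\mu$ is the $p$-quantile of the $\chi^2(d)$ distribution.

### B. The outer approximation and its pooled version

For nonempty $J\subseteq[m-1]$, let
$$\gamma_J\doteq\sup\Big\{\|S_0(\theta)\|^2:\ \|S_0(\theta)\|^2\le\frac1{|J|}\sum_{i\in J}\|S_i(\theta)\|^2\Big\}.\tag{1}$$
The radius of the EOA is the $q$th largest of the values $\gamma_{\{i\}}$.

Averaging constraints is the classical idea of surrogate relaxation [8]. Problem (1) still has a single convex quadratic constraint. If its Hessian is singular, then $\gamma_J=\infty$, and if only $\hat\theta$ is feasible, then $\gamma_J=0$. Otherwise $\gamma_J$ is the value of the semidefinite program of [1, Sec. VI], with its coefficients averaged over $J$.

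**Algorithm 1: Pooled SPS Outer Approximation of level $k\in[q]$**

1. Compute $\gamma_J$ for all $J\subseteq[m-1]$ with $1\le|J|\le k$.
2. For $j\in[k]$, let $r'_j$ be the $\binom qj$th largest of the values $\gamma_J$ with $|J|=j$.
3. Return $\mathcal E(r_k)$, where $r_k\doteq\min_{j\le k}r'_j$.

Level $k=1$ is the original EOA.

**Theorem 1.** *For any data with nonsingular $\bar R$ and any signs,*
$$r_{\rm out}\le r_q\le\dots\le r_1 .$$
*Hence $\mathbb P(\theta^*\in\mathcal E(r_k))\ge p$ whenever the SPS coverage guarantee holds.*

*Proof.* Let $\theta\in\mathcal C$. There are $q$ indices with $\|S_i(\theta)\|\ge\|S_0(\theta)\|$, and $\theta$ is feasible in (1) for each of the $\binom qj$ subsets of $j$ such indices. Therefore $r'_j\ge\|S_0(\theta)\|^2$. ∎

## IV. Exact Radii of the SPS Region

For $k\ge1$, define
$$L_k^+\doteq\frac1{1-\sqrt{\rho/k}},\qquad L_k^-\doteq\frac1{1+\sqrt{\rho/k}},$$
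with $L_k^+\doteq\infty$ if $\rho\ge k$.

**Theorem 2.** *Assume A1–A3 and fix $m>q>0$. Then*
$$\sqrt{r_{\rm out}/\tilde r}\to L_q^+,\qquad\sqrt{r_{\rm in}/\tilde r}\to L_{m-q}^-,\qquad\sqrt{r_k/\tilde r}\to L_k^+\quad(k\in[q]).$$
*Moreover, $r_{\rm out}=\infty$ w.h.p. if $\rho>q$, and $r_k=\infty$ w.h.p. if $\rho>k$.*

The limits do not depend on $\Sigma$ or on the distributions of the regressors and the noises. The outer radius is governed by the number $q$ itself, rather than by the ratio $q/m$. The next corollary is immediate.

**Corollary 1.** *Under the assumptions of Theorem 2, the region $\mathcal C$ is bounded w.h.p. if $\lim n/d>1+1/q$, and in that case $r_q/r_{\rm out}\to1$. It is unbounded w.h.p. if $\lim n/d<1+1/q$. The EOA is w.h.p. the whole space if $\lim n/d<2$. If $\lim n/d>2$, then*
$$\sqrt{\frac{r_1}{r_{\rm out}}}\to\frac{1-\sqrt{\rho/q}}{1-\sqrt\rho}.$$

For $q\ge2$, the volume of the EOA is therefore exponentially larger in $d$ than necessary. Drawing more signs improves the region, but it does not improve the EOA.

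**Corollary 2.** *Assume A1–A3, fix $p$, and let $m=m_n\to\infty$ at any rate. Then*
$$r_{\rm in}/\tilde r\to1,\qquad r_{\rm out}/\tilde r\to1,$$
*while $\sqrt{r_k/\tilde r}\to L_k^+$ for each fixed $k$.*

**Remark 1.** Lemma 1 below gives $\|Hw\|^2/\|e\|^2\to\rho$, and hence $\|S_0(\theta^*)\|^2/\tilde r\to1$. For fixed $q$, even the smallest enclosing ellipsoid therefore has coverage tending to one. Pooling removes the avoidable part of the excess size, but it does not make the coverage exact.

**Proof of Theorem 2.** We first fix a set $J$ of $k$ indices and find the extrema of the averaged comparison on a sphere. We then evaluate these extrema using free probability. The key fact is that at an extremum the $k$ individual comparisons have the same limit, so averaging them loses nothing. The last step passes from $J$ to the region.

*Step i)* Put $u\doteq\Phi(\hat\theta-\theta)$, which ranges over the range of $H$, and put $H_i\doteq D_iHD_i$. Then
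$$n\|S_0(\theta)\|^2=\|u\|^2,\qquad n\|S_i(\theta)\|^2=F_i(u)\doteq(e+u)^{\mathrm T}H_i(e+u).\tag{2}$$
Since $\mu/d\to1$, we also have
$$n\tilde r/\|e\|^2\to\rho.\tag{3}$$

By symmetry we may take $J=[k]$. Let
$$A\doteq\frac1k\sum_{i\in J}H_i,\qquad F\doteq\frac1k\sum_{i\in J}F_i.$$
As $0\preceq A\preceq I$, the function $\sqrt F$ is $1$-Lipschitz. Consequently,
$$F(u)\ge\|u\|^2\ \Longrightarrow\ F(\vartheta u)\ge\|\vartheta u\|^2\quad\text{for all }\vartheta\in[0,1].\tag{4}$$
The same implication holds with strict inequalities, and for each $F_i$.

Write $H=UU^{\mathrm T}$ with $U^{\mathrm T}U=I$, and set $B\doteq U^{\mathrm T}AU$ and $g\doteq U^{\mathrm T}Ae$. For $s\notin\operatorname{sp}B$, let
$$z_s\doteq(sI-B)^{-1}g,\qquad u_s\doteq Uz_s.$$
If $\|z\|=\|z_s\|$, completing the square gives
$$F(Uz)-F(u_s)=-(z-z_s)^{\mathrm T}(sI-B)(z-z_s).$$
Thus $u_s$ maximizes $F$ on its sphere if $s$ lies above $\operatorname{sp}B$, and minimizes it if $s$ lies below. This is the usual trust-region argument [9]. Furthermore,
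$$\|u_s\|^2=g^{\mathrm T}(sI-B)^{-2}g,\qquad F(u_s)=e^{\mathrm T}Ae+g^{\mathrm T}(sI-B)^{-1}g+s\|u_s\|^2.\tag{5}$$

*Step ii)* Let $h,h_1,\dots,h_k$ be free projections of trace $c$ in a $C^*$-probability space with faithful trace $\tau$; see [10]. Put $a\doteq\frac1k\sum_ih_i$. Let $\nu$ be the distribution of $b\doteq hah$ in the compressed space, whose unit is $h$ and whose trace is $\tau/c$. The following lemma is proved in Appendix A.

**Lemma 1.** *Assume A1–A3.*

*(a) For every noncommutative polynomial $P$,*
$$\frac{w^{\mathrm T}P(H,H_1,\dots,H_k)w}{\|w\|^2}\to\tau\big(P(h,h_1,\dots,h_k)\big).$$

*(b) Every neighborhood of $\operatorname{supp}\nu$ contains $\operatorname{sp}B$ w.h.p.*

Fix $s$ strictly above or strictly below $\operatorname{supp}\nu$. Taking the inverse in the compressed space, define
$$f(s)\doteq\frac1{1-c}\,\tau\Big((1-h)\big[a+ah(s-b)^{-1}ha\big]\Big).$$
By Lemma 1(b) and the Weierstrass theorem, $(sI-B)^{-1}$ and $(s-b)^{-1}$ can w.h.p. be approximated in norm, to any accuracy, by the same fixed polynomial of $B$ and of $b$. Hence Lemma 1(a) applies to the quadratic forms (5). It also gives $\|e\|^2/\|w\|^2\to1-c$. We obtain
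$$\|u_s\|^2/\|e\|^2\to-f'(s),\qquad F(u_s)/\|e\|^2\to f(s)-sf'(s).\tag{6}$$

In the same way, for each $i\in J$,
$$\frac{F_i(u_s)}{\|e\|^2}\to\frac{\tau(v^*h_iv)}{1-c},\qquad v\doteq\big[1+h(s-b)^{-1}ha\big](1-h).$$
Permuting $h_1,\dots,h_k$ preserves the joint distribution of the projections and leaves $v$ unchanged. This limit is therefore the same for every $i$, so it equals the second limit in (6).

*Step iii)* Let $\beta\doteq c/k$ and $\omega\doteq\sqrt{\beta(1-c)}<1$, and define
$$s(\delta)\doteq c+\beta(1-2c)+(1-\beta)\delta+\frac{c\omega^2}\delta,\qquad\delta_0\doteq\sqrt{\frac{c\omega^2}{1-\beta}}.\tag{7}$$
Call $\delta$ *admissible* if $-\delta_0<\delta<0$, or if $0<\delta<\delta_0$ and $\rho\le k$. The following lemma is proved in Appendix B.

**Lemma 2.** *We have $\delta_0\le c$. For admissible $\delta$, the point $s(\delta)$ lies strictly below $\operatorname{supp}\nu$ if $\delta<0$, and strictly above it if $\delta>0$. In both cases $f(s(\delta))=c+\delta$.*

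It follows that $-f'(s(\delta))=1/N(\delta)$, where
$$N(\delta)\doteq-s'(\delta)=\frac{c\omega^2}{\delta^2}-(1-\beta).$$
Direct substitution gives
$$(c+\delta)N(\delta)+s(\delta)=\frac{c^2\omega^2}{\delta^2}+\frac{2c\omega^2}{\delta}+\omega^2=\omega^2\Big(1+\frac c\delta\Big)^2\doteq\psi(\delta).$$
Let $\theta_\delta$ be the parameter corresponding to $u_{s(\delta)}$. By (2), (3) and Step ii),
$$\frac{\|S_0(\theta_\delta)\|^2}{\tilde r}\to\frac1{\rho N(\delta)},\qquad\frac{\|S_i(\theta_\delta)\|^2}{\|S_0(\theta_\delta)\|^2}\to\psi(\delta)\quad\text{for all }i\in J.\tag{8}$$

On each side of zero, the first limit increases strictly with $|\delta|$. The second decreases strictly, where for negative $\delta$ we use $|\delta|<\delta_0\le c$. The solutions of $\psi(\delta)=1$ are
$$\delta_\pm=\pm\frac{c\omega}{1\mp\omega},$$
and they satisfy
$$\rho N(\delta_\pm)=\frac{(1\mp\omega)^2-c(1-\beta)}{1-c}=\frac{(\sqrt{1-c}\mp\sqrt\beta)^2}{1-c}=\big(1\mp\sqrt{\rho/k}\big)^2.\tag{9}$$
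Note that $N(\delta)>0$ exactly when $0<|\delta|<\delta_0$. Hence $\delta_-$ is always admissible, $\delta_+$ is admissible if $\rho<k$, and $\delta_+=\delta_0$ if $\rho=k$.

*Step iv)* We claim that, for fixed $\ell\in(0,\infty)$, each of the following statements holds w.h.p.

- **(P1)** If $\ell>L_k^+$, then $\gamma_J\le\ell^2\tilde r$.
- **(P2)** If $\ell<L_k^+$, then some $\theta\notin\mathcal E(\ell^2\tilde r)$ has $\|S_i(\theta)\|>\|S_0(\theta)\|$ for all $i\in J$.
- **(P3)** If $\ell<L_k^-$, then every $\theta\in\mathcal E(\ell^2\tilde r)$ has $\|S_i(\theta)\|>\|S_0(\theta)\|$ for some $i\in J$.
- **(P4)** If $\ell>L_k^-$, then some $\theta\in\mathcal E(\ell^2\tilde r)$ has $\|S_i(\theta)\|<\|S_0(\theta)\|$ for all $i\in J$.

We use (8) and (9) throughout. For (P1), take $\delta$ slightly above $\delta_+$, so that $\psi(\delta)<1$. Since $u_{s(\delta)}$ is a maximizer, $F(u)<\|u\|^2$ on its whole sphere. By (4), no point outside that sphere is feasible in (1).

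For (P3), take $\delta\in(\delta_-,0)$ close to $\delta_-$, so that $\psi(\delta)>1$. Since $u_{s(\delta)}$ is a minimizer, $F(u)>\|u\|^2$ on its sphere, and by (4) also inside it. At each such point some $F_i(u)$ exceeds $\|u\|^2$.

For (P4), use $\theta_\delta$ with $\delta$ slightly below $\delta_-$. For (P2) with $\rho\le k$, use $\theta_\delta$ with $\delta$ slightly below $\delta_+$.

It remains to prove (P2) for $\rho>k$. The subspace
$$\{u\in\operatorname{range}H:\ H_iu=u\text{ for all }i\in J\}$$
has dimension at least $d-k(n-d)$, which is positive for large $n$. Since $e\perp u$, on this subspace we have
$$F_i(u)-\|u\|^2=e^{\mathrm T}H_ie.\tag{10}$$
By Lemma 1(a), $e^{\mathrm T}H_ie/\|e\|^2\to c>0$. Thus w.h.p. the entire subspace passes all $k$ comparisons strictly, and $\gamma_J=\infty$.

As $m$ is fixed, these statements hold w.h.p. for all $J$ of size $k$ simultaneously. By (P1) and (P2), $\sqrt{\gamma_J/\tilde r}\to L^+_{|J|}$. Since $L_j^+$ is nonincreasing in $j$, the claims about $r_k$ follow.

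For $r_{\rm out}$, the upper bound is Theorem 1. The lower bound is (P2) with $k=q$, and unboundedness for $\rho>q$ follows from (10).

For $r_{\rm in}$, take $k=m-q$. A point outside $\mathcal C$ has $\|S_i\|\le\|S_0\|$ for at least $m-q$ indices, so (P3) gives the lower bound. The point in (P4) lies outside $\mathcal C$, which gives the upper bound. ∎

**Proof of Corollary 2.** Fix $k$ and $\ell$. The probability that one of (P1)–(P4) fails for a given $k$-set $J$ tends to zero, and it depends on neither $J$ nor $m$. By Markov's inequality, the fraction of $k$-sets for which one of them fails tends to zero.

On the other hand,
$$\binom qk\Big/\binom{m-1}k\to(1-p)^k\in(0,1).$$
Hence $\sqrt{r'_k/\tilde r}\to L_k^+$, and the same limit follows for $r_k$.

Now let $\ell<L_k^-$. A point of $\mathcal E(\ell^2\tilde r)\setminus\mathcal C$ would violate (P3) for at least $\binom{m-q}k$ sets, a fraction tending to $p^k>0$. Therefore, w.h.p.,
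$$\ell^2\tilde r\le r_{\rm in}\le r_{\rm out}\le r_k.$$
Since $L_k^\pm\to1$ as $k\to\infty$, the claim follows. ∎

## V. Computational Limits for Arbitrary Regressors

Algorithm 1 solves on the order of $\binom{m-1}{k}$ programs for small $k$. Exact methods for a fixed number of quadratic constraints [11] likewise have an exponent that grows with that number. One might hope that the randomness of the signs permits a method that is tight for all regressors and also polynomial in $m$. The next theorem shows that this is unlikely.

By an *efficient algorithm* we mean one that receives integer data $(\Phi,y)$, the numbers $m,q$ and the random objects drawn by SPS. It must run in time polynomial in the input length. For every $(\Phi,y,m,q)$, it must succeed with probability at least $2/3$ over the SPS draw and its own randomness.

**Theorem 3.**

*(a) Fix any rational $p\in(0,1)$. Suppose an efficient algorithm returns $r$ with*
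$$r_{\rm out}\le r\le(1+n^{-1/2})\,r_{\rm out}$$
*whenever $1-q/m=p$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) Suppose an efficient algorithm returns, for all $m$ and $q$, a radius $r\ge r_{\rm out}$ that is finite whenever $r_{\rm out}$ is. Then $k$-SUM has a randomized algorithm whose running time is $2^{O(k)}$ times a fixed polynomial of the input length.*

The $k$-SUM problem asks whether some $k$ of $n$ given distinct integers sum to zero. It is W[1]-hard with parameter $k$ [12], so the conclusion of (b) is believed to be false. Under that hypothesis, no efficient outer approximation has *any* finite worst-case ratio. The proof is in Appendix C.

## VI. Numerical Illustration

Table I evaluates the limits of Theorem 2 for $m=100$ and $q=5$, the $95\%$ setting used in [1]. The entries are values of the formulas, not simulation results.

**Table I.** Limiting axis lengths relative to the classical ellipsoid.

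| $n/d$ | Largest enclosed | Smallest enclosing, and level 5 | Level 2 | EOA |
|---|---|---|---|---|
| 100 | 0.99 | 1.05 | 1.08 | 1.11 |
| 10 | 0.97 | 1.18 | 1.31 | 1.50 |
| 5 | 0.95 | 1.29 | 1.55 | 2.00 |
| 3 | 0.93 | 1.46 | 2.00 | 3.41 |
| 2 | 0.91 | 1.81 | 3.41 | ∞ |
| 1.5 | 0.87 | 2.72 | ∞ | ∞ |

In every row, most of the excess length of the EOA comes from the approximation rather than from the region. Level 2 needs 4950 programs and removes more than half of this loss in the first four rows. Level 5 needs more than $7\cdot10^7$ programs, so the low levels are the practical ones.

## VII. Discussion

The choices $(m,q)=(20,1)$ and $(100,5)$ have identical coverage, yet their boundedness thresholds are $2d$ and $1.2d$. The reason is geometric. Each sign vector leaves some directions poorly constrained, and these directions differ from one sign vector to another. Requiring $q$ comparisons at the same point removes much of the effect. The EOA lets each comparison choose its own worst direction, and so it discards this gain.

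The distribution $\nu$ belongs to Wachter's family [13], whose appearance for random subsets of a frame is well known; see, e.g., [14]. The spectrum alone does not determine the radii. One also needs its interaction with the residuals, given by $f$, and the equality of the individual comparisons in (8).

Theorem 2 is asymptotic, and we give no convergence rate. Assumption A2 also excludes the shifted regressors of finite impulse response models. Theorem 1 applies to those models, but we have not determined whether the same limits hold for them.

## VIII. Conclusion

We determined the inner and outer radii of SPS regions in the proportional regime. The regions are bounded above the threshold $n=(1+1/q)d$, and they approach the classical ellipsoid as the number of perturbations grows. The standard outer ellipsoid benefits from neither effect. Pooling the comparisons recovers the smallest enclosing radius asymptotically and preserves finite sample coverage. For arbitrary regressors, computing that radius is hard.

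## Appendix A: Proof of Lemma 1

We use the following published results.

- **(R1)** [15] Under A2 and A3, the extreme eigenvalues of $X^{\mathrm T}X/n$ tend to $(1\pm\sqrt c)^2$.
- **(R2)** Consider a bounded family of deterministic symmetric matrices with convergent joint normalized traces. It is asymptotically free from a normalized Wigner matrix whose entries have the law in A2, and the limit of the latter is semicircular [16, Thm. 5.4.5]. It is also asymptotically free from a uniformly rotated real projection of convergent normalized rank [17].
- **(R3)** [18] Suppose the Wigner matrix comes from the Gaussian orthogonal ensemble, and the norms of all polynomials in the deterministic family converge to their norms in the limit space, whose trace is faithful. Then the same holds for polynomials in that family and the Wigner matrix together.
- **(R4)** [19] Let $Z=Z_0+\sum_jZ_j$ be symmetric of order $N$, where $Z_0$ is deterministic and the $Z_j$ are independent, centered, symmetric matrices with $\|Z_j\|\le R$. Put
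$$\sigma^2=\|\mathbb E(Z-Z_0)^2\|,\qquad\sigma_*^2=\sup_{\|x\|=\|x'\|=1}\mathbb E|\langle x,(Z-Z_0)x'\rangle|^2.$$
Let $Z'$ be Gaussian with the same mean and covariance. With probability at least $1-N\exp(-t)$, the Hausdorff distance between $\operatorname{sp}Z$ and $\operatorname{sp}Z'$ is at most
$$C\big(\sigma_*t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big),$$
where $C$ is universal.

*Traces.* Almost surely, each of the $2^k$ sign patterns occurs along the diagonals of $D_1,\dots,D_k$ with limiting frequency $2^{-k}$. Condition on such signs. Regard $X$ as the off-diagonal corner of a Wigner matrix of order $n+d$. The deterministic family consists of the matrices $D_i\oplus0$, $0\le i\le k$.

By (R1), $H$ can w.h.p. be approximated in norm by fixed polynomials of $XX^{\mathrm T}/n$. By (R2), the joint normalized traces of $H,D_1,\dots,D_k$ therefore converge, and their limits are the same as for Gaussian $X$. In the Gaussian case $H$ is uniformly rotated. Its limit $h$ is thus free from the limits $\varepsilon_i$ of the $D_i$. These satisfy $\varepsilon_0=1$, $\varepsilon_i^2=1$, and $\tau(\varepsilon_i\varepsilon_j)=0$ for $i\ne j$.

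Put $h_i=\varepsilon_ih\varepsilon_i$ and $h^\circ=h-c$. If consecutive indices among $i_1,\dots,i_l$ differ, then
$$\tau\big((h_{i_1}-c)\cdots(h_{i_l}-c)\big)=\tau\big(h^\circ(\varepsilon_{i_1}\varepsilon_{i_2})h^\circ\cdots h^\circ(\varepsilon_{i_l}\varepsilon_{i_1})\big)=0.$$
Indeed, the last factor is either $1$ or centered, and all other factors are centered and alternate. Hence $h=h_0,h_1,\dots,h_k$ are free. For $T\doteq P(H,H_1,\dots,H_k)$, we conclude that $\operatorname{tr}T/n\to\tau(P(h,h_1,\dots,h_k))$.

*Part (a).* Here we do not condition on the signs. We may assume that $T$ is symmetric, and its norm is bounded by a constant $C_P$. Let $\pi_t\doteq W_t^2/\|w\|^2$. Given everything except the signs of the noises, $w^{\mathrm T}Tw/\|w\|^2$ has mean $\sum_t\pi_tT_{tt}$ and variance
$$2\sum_{s\ne t}\pi_s\pi_tT_{st}^2\le2C_P^2\max_t\pi_t.$$

The rows of $X$, together with their SPS signs, are i.i.d. Thus $(T_{tt})_{t\in[n]}$ is exchangeable and independent of $w$. Given $w$ and the unordered diagonal of $T$, the sum $\sum_t\pi_tT_{tt}$ has mean $\operatorname{tr}T/n$. Its variance is at most $C_P^2\sum_t\pi_t^2$, because sampling without replacement gives nonpositive covariances. Both variances tend to zero by A1, which proves (a).

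*Part (b), Gaussian entries.* Condition on the signs again. Every joint eigenspace of the deterministic family has a positive limiting proportion, so (R3) applies. By polynomial approximation, norm convergence extends to continuous functions of $H(I+A)H$. The spectrum of this matrix is $\{0\}\cup(1+\operatorname{sp}B)$. By faithfulness, its limit has spectrum $\{0\}\cup(1+\operatorname{supp}\nu)$. Applying norm convergence to the distance from the latter set proves (b).

*Part (b), general entries.* Fix a real $s\notin\operatorname{supp}\nu$. Let $\mathbf X\doteq I_{k+1}\otimes X/\sqrt n$ and $\mathbf D\doteq[D_1\ \cdots\ D_k]$, and define
$$M\doteq\begin{bmatrix}ksI_n&\mathbf D\\ \mathbf D^{\mathrm T}&I_{kn}\end{bmatrix},\qquad Z\doteq\begin{bmatrix}0&\mathbf X^{\mathrm T}&0\\ \mathbf X&0&-I\\0&-I&M\end{bmatrix}.$$
The lower right $2\times2$ block of $Z$ has the bounded inverse $\begin{bmatrix}-M&-I\\-I&0\end{bmatrix}$. The corresponding Schur complement is $\mathbf X^{\mathrm T}M\mathbf X$.

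Take $U=X(X^{\mathrm T}X)^{-1/2}$. After congruence by $I_{k+1}\otimes(X^{\mathrm T}X/n)^{-1/2}$, eliminating the identity block leaves
$$ksI-\sum_{i=1}^k(U^{\mathrm T}D_iU)^2=k(sI-B).$$
By (R1), all these congruences and their inverses are bounded w.h.p. Consequently, $Z^{-1}$ is bounded by a constant w.h.p. if and only if $(sI-B)^{-1}$ is. For Gaussian entries we have just proved this property.

For general entries, truncate at $n^{1/4}$ and restandardize. Since all moments are finite, this changes $Z$ by $o(1)$ in norm. The matrix $Z$ is affine in the independent entries of $X$, with
$$\sigma\le1,\qquad\sigma_*=O(n^{-1/2}),\qquad R=O(n^{-1/4}).$$
By (R4) with $t=2\log n$, its spectrum is within $o(1)$ of the Gaussian one. Hence some fixed open interval around $s$ w.h.p. contains no eigenvalue of $B$.

Finally, $\operatorname{sp}B\subseteq[0,1]$. Finitely many such intervals cover the part of $[0,1]$ outside any open neighborhood of $\operatorname{supp}\nu$. ∎

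## Appendix B: Proof of Lemma 2

Let $\kappa_j$ be the free cumulants of a projection of trace $c$. Its Cauchy transform is $c/(s-1)+(1-c)/s$, so its $R$-transform $\mathcal R$ satisfies
$$x\,\mathcal R(x)\big(1-\mathcal R(x)\big)=\mathcal R(x)-c.\tag{11}$$
The cumulants of $a$ are $k^{1-j}\kappa_j$. Free compression by $h$ multiplies the $j$th cumulant by $c^{j-1}$ [10, Lecture 14]. Thus $\nu$ has cumulants $\beta^{j-1}\kappa_j$ and $R$-transform $\mathcal R(\beta x)$.

For large $|s|$, we have
$$f(s)=\sum_{j\ge1}f_js^{1-j},\qquad f_j=\frac{\tau\big((ah)^{j-1}a(1-h)\big)}{1-c}.$$
We use the following formula from [10, Lecture 14]. If $a$ is free from $\{x_1,\dots,x_j\}$, then
$$\tau(ax_1\cdots ax_j)=\sum_{\pi}\kappa_\pi[a]\,\tau_{K(\pi)}[x_1,\dots,x_j].$$
The sum runs over noncrossing partitions of $[j]$, and $K(\pi)$ is the Kreweras complement, which has $j+1-|\pi|$ blocks.

Since $h(1-h)=0$, only partitions for which $j$ is a singleton of $K(\pi)$ contribute to $f_j$. These are the irreducible partitions, that is, those joining $1$ and $j$. Therefore
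$$f_j=\sum_{\pi\text{ irreducible}}c^{\,j-|\pi|}\kappa_\pi[a]=\sum_{\pi\text{ irreducible}}\ \prod_{V\in\pi}\beta^{|V|-1}\kappa_{|V|}.$$
This is the known expression for the Boolean cumulants of $\nu$ [20]. Splitting off the first irreducible component of a partition shows that the moments of $\nu$ satisfy $m_j=\sum_{l=1}^jf_lm_{j-l}$. Equivalently, the Cauchy transform of $\nu$ is $G=1/(s-f)$.

By the definition of the $R$-transform, $f=\mathcal R(\beta G)$. Equation (11) now gives
$$(f-c)(s-f)=\beta f(1-f).$$
With $\delta=f-c$, this is exactly $s=s(\delta)$, and
$$G=\frac{\delta}{\beta(c+\delta)(1-c-\delta)}.\tag{12}$$

The Joukowski map (7) sends $\{0<|\delta|<\delta_0\}$ conformally onto $\mathbb C\setminus[s_-,s_+]$, where
$$s_\pm=\big(\sqrt{c(1-\beta)}\pm\sqrt{\beta(1-c)}\big)^2\le1.$$
It sends negative $\delta$ below $s_-$ and positive $\delta$ above $s_+$. Since $f(s)\to c$ at infinity, $f-c$ is the inverse of this map for large $|s|$.

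Formula (12) therefore continues $G$ to $\mathbb C\setminus[s_-,s_+]$, with possible poles at $\delta=-c$ and $\delta=1-c$. The first lies outside the disk, because $\beta\le c$ implies $\delta_0\le c$. The second corresponds to $s=1$, and it lies in the disk only if $\beta>1-c$, that is, if $\rho>k$.

By Stieltjes inversion, $\operatorname{supp}\nu\subseteq[s_-,s_+]\cup\{1\}$, and $\operatorname{supp}\nu\subseteq[s_-,s_+]$ if $\rho\le k$. The identity $f(s(\delta))=c+\delta$ extends to all admissible $\delta$ by analytic continuation. ∎

## Appendix C: Proof of Theorem 3

Symbols introduced in this appendix are local to it.

### Part (a)

We reduce from the clique problem for regular graphs. It is NP-complete, by complementation from the independent set problem for cubic graphs [21]. Let the graph have $\nu$ vertices, degree $\Delta$ and adjacency matrix $\Gamma$. We ask whether it has a clique of size $k$, where $2\le k\le\nu$.

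For a unit vector $v\in\mathbb R^\nu$, put $x=(v_1^2,\dots,v_\nu^2)^{\mathrm T}$. By the Motzkin–Straus theorem [22], $\max_vx^{\mathrm T}\Gamma x=1-1/k^*$, where $k^*$ is the clique number.

*Step i)* Let $\mathbf e_i$ be the coordinate vectors. Form a list of vectors $a\in\{0,\pm1\}^\nu$ consisting of:

- a four-wise independent sample space of $N\ge\nu^3$ sign vectors, with $N$ polynomial in $\nu$ [23];
- the two vectors $\mathbf e_i\pm\mathbf e_j$ for each edge $ij$;
- $2N-2\Delta$ copies of each $\mathbf e_i$.

Then $\sum_aaa^{\mathrm T}=3NI$, and
$$\Lambda(v)\doteq\sum_a(a^{\mathrm T}v)^2aa^{\mathrm T}=N(I+2vv^{\mathrm T})+E,\qquad E\doteq2\operatorname{diag}(\Gamma x)+4\,\Gamma\circ vv^{\mathrm T},$$
where $\circ$ is the entrywise product. The trace of $\Lambda(v)$ is $N(\nu+2)+2\Delta$, independently of $v$. Moreover,
$$\|\Lambda(v)\|_F^2=N^2(\nu+8)+4N\Delta+24N\,x^{\mathrm T}\Gamma x+\|E\|_F^2,\qquad\|E\|_F^2\le4\nu+16.$$

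Let $T\doteq N^2(\nu+8)+4N\Delta+24N(1-1/k)$. The maximum of $\|\Lambda(v)\|_F^2$ is at least $T$ if a $k$-clique exists, and at most $T-2$ otherwise. Put
$$\epsilon=(3N)^{-4},\qquad\chi(v)=\epsilon\|\Lambda(v)\|_F^2,\qquad\chi_0=\epsilon(T-1),\qquad\lambda=\sqrt\epsilon\operatorname{tr}\Lambda(v).$$
Then $\max_v\chi(v)-\chi_0$ is at least $\epsilon$ in the first case and at most $-\epsilon$ in the second. The numbers $\lambda,\chi(v),\chi_0$ all lie in $[0,1]$.

*Step ii)* Let $d=\nu+1$, and let $L$ be an integer chosen below. Use each regressor $(0,a)$ exactly $L$ times, with output $0$. Use the regressor $(1,0)$ exactly $L_0=2L^6$ times, with half of the outputs equal to $1$ and half equal to $-1$. Then $\hat\theta=0$.

Write $\sqrt nS_0=z=(z_0,z')$ and $\bar a=a/\sqrt{3N}$. For one sign vector $\alpha$, we have $\sqrt nS_i=(\zeta,Kz')$, where
$$\zeta=L_0^{-1/2}\sum_t\alpha_t\big(Y_t+z_0L_0^{-1/2}\big),\qquad K=L^{-1/2}\sum_ag_a\bar a\bar a^{\mathrm T}.$$
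The first sum runs over the $L_0$ observations with regressor $(1,0)$. Each $g_a$ is a sum of $L$ signs divided by $\sqrt L$. The variables $\zeta$ and $g_a$ are all independent.

Let $\Psi$ be the survival function of $\chi^2(1)$, and let $\Psi(r_0)=1-p$. We consider $r=\|z\|^2\in[r_0/2,2r_0]$. All implied constants below depend only on $p$. By the Berry–Esseen theorem, $z$ passes a comparison, in either the strict or the nonstrict sense, with probability
$$\mathbb E\,\Psi(r-\|Kz'\|^2)+O(L^{-3}).$$
For given $r$ and a given direction $v$ of $z'$, the main term is largest at $z_0=0$. There it equals $\mathbb E\Psi(r(1-V))$, where $V\doteq\|Kv\|^2\in[0,1]$.

We have $V=g^{\mathrm T}Qg/L$, where $Q$ is the Gram matrix of the vectors $(\bar a^{\mathrm T}v)\bar a$. Thus $\operatorname{tr}Q=\lambda$ and $\|Q\|_F^2=\chi(v)$. Since $\mathbb Eg_a^4=3-2/L$,
$$\mathbb EV=\frac\lambda L,\qquad\mathbb EV^2=\frac{\lambda^2+2\chi(v)}{L^2}+O(L^{-3}),\qquad\mathbb EV^3=O(L^{-3}).$$
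The last bound follows by diagonalizing $Q$ and applying the Minkowski and Khintchine inequalities.

Expand $\Psi(r(1-V))$ to second order in $V$. The remainder is $O(V^3)$, by Taylor's theorem for $V\le1/2$ and by boundedness otherwise. The supremum of the passing probability on the sphere $\|z\|^2=r$ is therefore
$$\Theta(r)+\frac{r^2\Psi''(r)}{L^2}\Big(\max_v\chi(v)-\chi_0\Big)+O(L^{-3}),\tag{13}$$
where
$$\Theta(r)\doteq\Psi(r)-\frac{r\Psi'(r)\lambda}L+\frac{r^2\Psi''(r)(\lambda^2+2\chi_0)}{2L^2}.$$

*Step iii)* On our interval, $\Psi''$ is bounded below by a positive constant, and $\Theta$ is Lipschitz uniformly in $L$. Choose $L=C_p/\epsilon$, with $C_p$ a sufficiently large integer. Since $\Theta=\Psi+O(1/L)$, bisection finds in polynomial time a rational $r^\circ=r_0+O(1/L)$ with $|\Theta(r^\circ)-(1-p)|\le L^{-3}$.

If a $k$-clique exists, (13) shows that some point with $\|z\|^2=(1+2L^{-3})r^\circ$ passes with probability at least $1-p+2L^{-3}$. Otherwise, every point with $\|z\|^2=r^\circ$ passes with probability at most $1-p-2L^{-3}$.

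Each passing event is a half-space in the $O(d^2)$ coefficients of the quadratic function $\|S_i\|^2$. By the Vapnik–Chervonenkis theorem [24], we can choose $m$ polynomial in $d$ and $L$, with $q=(1-p)m$ an integer, so that the following holds with probability at least $0.99$. For every $z$, the number of passed comparisons divided by $m$ is within $L^{-3}$ of the passing probability, in both the strict and the nonstrict sense.

On this event, a $k$-clique implies $nr_{\rm out}\ge(1+2L^{-3})r^\circ$. Its absence implies $nr_{\rm out}\le r^\circ$, by (4) applied to each $F_i$. Since $n^{-1/2}\le L^{-3}$, the assumed algorithm distinguishes the two cases with probability at least $2/3-0.01$. ∎

### Part (b)

Let $a_1,\dots,a_n$ be distinct integers. We may assume that $k\ge3$, that $n\ge3k$, and that $n$ exceeds a fixed constant, since otherwise exhaustive search is fast enough.

We use a modified moment curve, as in [25], [26]. Let $C$ be the $k\times n$ matrix with columns $(1,a_t,\dots,a_t^{k-2},a_t^k)^{\mathrm T}$. The determinant of any $k$ columns is their Vandermonde determinant times the sum of the corresponding $a_t$. Not all these sums vanish, so $C$ has rank $k$.

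Let the columns of $\Phi$ be an integer basis of $\ker C$, so that $d=n-k$. Let $y$ be the all-ones vector. It is a row of $C$, so $e=y$. Take $m=2^{k+1}n^3$ and $q=3n^3$.

Suppose that $k$ of the integers sum to zero. Then some nonzero $u\in\ker C$ is supported on these $k$ indices. With probability $2^{1-k}$, the signs of $D_i$ agree on them, and then $H_iu=u$. By (10), the whole line through $u$ then passes comparison $i$ strictly, unless $HD_ie=0$.

That exception requires the sign vector to lie in the row space of $C$. A $k$-dimensional subspace contains at most $2^k$ sign vectors, so the exception has probability at most $2^{k-n}\le2^{-k}/8$. The expected number of comparisons passed by the whole line is thus at least $3.75n^3-1$. By Chernoff's bound, $r_{\rm out}=\infty$ w.h.p.

Suppose instead that no $k$ of the integers sum to zero. Then any $k$ columns of $C$ are independent, so each nonzero $u\in\ker C$ has more than $k$ nonzero coordinates. Fix $k$ of them. Given all other signs, at most one choice of signs on these coordinates yields $CD_iu=0$. Hence
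$$\mathbb P(u\in\mathcal N_i)\le2^{-k},\qquad\mathcal N_i\doteq\ker C\cap\ker(CD_i).$$

If $\mathcal C$ is unbounded, it contains a divergent sequence that passes the same $q$ comparisons. A limiting direction $u$ satisfies $\|HD_iu\|=\|u\|$ for these indices. So $q$ of the subspaces $\mathcal N_i$ have a nonzero intersection. As $\dim\ker C=d$, this is already the intersection of some $d$ of them.

For each $d$-set $J$ with $\bigcap_{i\in J}\mathcal N_i\ne\{0\}$, choose a nonzero $u_J$ in this intersection using only the signs indexed by $J$. Unboundedness forces some $u_J$ to lie in at least $q-d$ further subspaces, whose signs are independent of $u_J$. Therefore
$$\mathbb P(r_{\rm out}=\infty)\le m^d\,\mathbb P\big(\operatorname{Bin}(m,2^{-k})\ge3n^3-d\big)\le\exp\big(O(n^2)-\Omega(n^3)\big).$$

The finiteness of the returned radius thus decides $k$-SUM with bounded error. The constructed input has length $2^{O(k)}$ times a fixed polynomial of the original length. ∎
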